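\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pbb}{\mathbb P}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Tfr}{\mathfrak T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\dunes}{\textsc{DuNeS}}
\newcommand{\LS}{\textsc{LS-DuNeS}}
\newcommand{\AU}{\textsc{AU-DuNeS}}

\title{A Short Proof of Mixing-Free Graph Recovery\\ from Gaussian Glauber Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a sparse Gaussian graphical model can be learned from a run of Glauber dynamics that has not mixed. Tirukkonda and Dasarathy obtained the optimal dependence on the edge strength $\kappa$ for this task with two algorithms, \LS{} and \AU{}, which they analyzed separately. We give one short proof of both guarantees, keeping the algorithms and their thresholds unchanged. Both test statistics are functions of the same regression score, and a single Gaussian integral controls its noise and its signal together. The proof uses no covering net, peeling argument, or external self-normalized inequality. It also strengthens the first guarantee. On $p$ nodes of degree at most $d$, \LS{} succeeds with probability $1-\delta$ after $O\bigl(pd\kappa^{-2}(d\log(p/\kappa)+\log(1/\delta))\bigr)$ updates, whatever the conditioning of the precision matrix and whatever the initial state.
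\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional dependencies of a Gaussian vector in the support of its precision matrix $\Theta$, and \emph{structure learning} asks for this support. Here the data are $N$ consecutive steps of Glauber dynamics, each of which resamples one random coordinate given the others. The chain can be arbitrarily slow, so these data need not resemble independent samples.

Let $p$ be the number of nodes, $d$ the maximum degree, and $\kappa$ the smallest normalized edge strength. Recovery requires $\Omega(p\log p/\kappa^2)$ updates~\cite{SWMM}. Tirukkonda and Dasarathy~\cite{TD} matched the rate $\kappa^{-2}$, with no mixing assumption, in two theorems. Their Theorem~1 shows that \LS{} succeeds after $\widetilde O(pd^2/\kappa^2)$ updates, where the hidden logarithm contains a conditioning parameter $\rho_{2d}(\Theta)$ and the energy $E_0$ of the initial state. Their Theorem~2 shows that \AU{} succeeds after $\widetilde O(pd^4/\kappa^2)$ updates, with no such parameters.

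The two proofs use different machinery. The first bounds the spectrum of a Gram matrix from above by a drift argument and from below by a covering net. It then applies the self-normalized inequality of~\cite{APS} to an intermediate oracle score. The second constructs a special filtration and proves a scalar self-normalized bound, by combining Gaussian concentration, a small-ball estimate, dyadic peeling, and a grid at every scale. We know of no other proof of either theorem.

Our contributions are the following.
\begin{itemize}
\item We reduce both theorems to one lemma on least squares (Lemma~\ref{lem:gram}). To prove it, we average an elementary inequality over a Gaussian vector and apply Markov's inequality once.
\item We remove $\rho_{2d}(\Theta)$ and $E_0$ from the guarantee for \LS{} (Theorem~\ref{thm:ls}). The lemma only needs the design to be polynomially close to \emph{some} deterministic matrix. This holds for every $\Theta$ and every initial state, because the chain stays within distance $3N$ of its noiseless version with high probability.
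\item We obtain the guarantee for \AU{}, with its original numerical constants, as the case of a single regressor (Theorem~\ref{thm:au}).
\end{itemize}
The only estimates we quote are Stirling's inequality and the Chernoff bounds for binomial and chi-squared variables.

\paragraph{Paper organization.}
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:setup} describes the model and the search that the algorithms share. Section~\ref{sec:reg} contains the common argument. Sections~\ref{sec:ls} and~\ref{sec:au} apply it to the two algorithms, and Section~\ref{sec:disc} concludes. Complete proofs follow in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Structure learning from dynamics.}
Learning a graph from a Glauber trajectory goes back to Bresler, Gamarnik, and Shah~\cite{BGS} for Ising models, and to Tirukkonda, Rayas, and Dasarathy~\cite{TRD} for Gaussian models. Shen, Wu, Majid, and Moitra~\cite{SWMM} gave a polynomial-time, mixing-free algorithm with rate $\kappa^{-5}$. We use their observation that the update pattern $i,i,j,i$ makes the regressor independent of the noise. The algorithms studied here are those of~\cite{TD}, whose search comes from the DICE algorithm of Misra, Vuffray, and Lokhov~\cite{MVL}. From~\cite{TD} we also take the two regression identities, the counting of regenerated rows and of blocks, and the one-step energy identity. All of these are short, and we reprove them.

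\paragraph{Gaussian averaging.}
Integrating an exponential martingale against a prior is the method of mixtures~\cite{RS,PKL,APS}. A prior matched to the expected size of the design already appears in~\cite{PKL}. Averaging a Laplace transform over directions, in place of a net, underlies the PAC-Bayesian lower bounds on Gram matrices of Oliveira~\cite{Oli} and Mourtada~\cite{Mou}, and the extension to dependent rows in~\cite{TFS}. Lemma~\ref{lem:gram} performs these two averages at once, with a prior built from the noiseless trajectory.

\paragraph{Least squares without mixing.}
Anti-concentration replaces mixing in the work of Simchowitz et al.~\cite{SMTJR} on linear systems, and in that of Ziemann~\cite{Zie} on causal Gaussian processes. Chen et al.~\cite{CQRZ} show that, for arbitrary predictable designs, nontrivial scale-invariant self-normalized bounds exist only in dimension one. A result like Lemma~\ref{lem:gram} must therefore assume something about the design.

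\section{Setup and Notation}\label{sec:setup}

\textbf{Notation.} We write $[p]=\{1,\dots,p\}$, $z_{1:r}=(z_1,\dots,z_r)$, and $x_A$ for the restriction of $x$ to the coordinates in $A$. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, the semidefinite order is $\preceq$, and $\norm{x}_\Theta^2=x^\top\Theta x$. For a binomial variable $U$ and a chi-squared variable $\chi_n^2$, Chernoff's bound gives
\begin{equation}\label{eq:tails}
\Pbb(U\le \Ebb U/2)\le e^{-\Ebb U/8},\qquad
\Pbb(\chi_n^2\ge 2n)\le e^{-n/12},\qquad
\Pbb(\chi_n^2\le n/2)\le e^{-n/12}.
\end{equation}
The last two follow from the usual bound $(xe^{1-x})^{n/2}$ at $x=2$ and $x=1/2$.

\subsection{The Model and Its Dynamics}

Fix integers $d\ge1$ and $p\ge q:=2d+1$, and fix $\kappa\in(0,1]$. A positive definite $\Theta\in\Rbb^{p\times p}$ defines a graph with neighborhoods $S_i=\{j\ne i:\Theta_{ij}\ne0\}$. The class $\mathcal M(p,d,\kappa)$ consists of those $\Theta$ with $|S_i|\le d$ and $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ for all $i$ and all $j\in S_i$.

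The dynamics starts at an arbitrary deterministic $X^{(0)}=x^{(0)}\in\Rbb^p$. It is driven by labels $I^{(t)}\sim\operatorname{Unif}[p]$ and innovations $\zeta_t\sim\mathcal N(0,1)$, $t\ge1$, all independent. At time $t$ only the coordinate $i=I^{(t)}$ changes, and it becomes
\begin{equation}\label{eq:update}
X_i^{(t)}=\sum_{j\in S_i}\beta_{ij}X_j^{(t-1)}+\Theta_{ii}^{-1/2}\zeta_t,
\qquad \beta_{ij}:=-\Theta_{ij}/\Theta_{ii}.
\end{equation}
The learner sees the states and the labels up to time $N$.

Multiplying each coordinate $X_j$ by $\sqrt{\Theta_{jj}}$ yields the dynamics of a matrix in $\mathcal M(p,d,\kappa)$ with the same graph and unit diagonal. Neither statistic below is affected by this rescaling. \emph{We therefore assume throughout the analysis that $\Theta_{jj}=1$ for all $j$.} Then $|\beta_{ij}|\ge\kappa$ for neighbors and $\beta_{ij}=0$ for non-neighbors.

\subsection{The \dunes{} Search}

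Let $\Tfr$ be the set of triples $(i,A,j)$ with $i\in[p]$, $A\subseteq[p]\setminus\{i\}$, $|A|=2d$, and $j\in A$. Since $|\Tfr|=2dp\binom{p-1}{2d}$,
\begin{equation}\label{eq:triples}
pq/2\le|\Tfr|\le p^{2d+1}.
\end{equation}
We put $\bar A=A\cup\{i\}$ and call the sequence of times with $I^{(t)}\in\bar A$ the \emph{$\bar A$-clock}. Along this clock the labels are independent and uniform on the $q$ elements of $\bar A$.

The search takes a threshold $\tau$ and a statistic $\Psi_{i,A}(j)\in[0,\infty]$ indexed by $\Tfr$. It returns the empty graph if some value is unavailable for lack of data. Otherwise it does the following for each node $i$, with $C$ and $D$ ranging over disjoint $d$-subsets of $[p]\setminus\{i\}$.
\begin{enumerate}
\item It accepts $C$ if $\Psi_{i,C\cup D}(j)\le\tau$ for all $D$ and all $j\in D$.
\item It picks an accepted $C$ and any $D$, and sets $\widehat S_i=\{j\in C:\Psi_{i,C\cup D}(j)>\tau\}$. If no $C$ is accepted, it sets $\widehat S_i=\emptyset$.
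\end{enumerate}
The output consists of all pairs $\{i,j\}$ with $j\in\widehat S_i$. The following fact is proved in Appendix~\ref{app:search}.

\begin{proposition}[Recovery from separation~\cite{MVL,TD}]\label{prop:search}
Suppose that the statistic is available on $\Tfr$ and that, for every $(i,A,j)\in\Tfr$ with $S_i\subseteq A$, we have $\Psi_{i,A}(j)>\tau$ exactly when $j\in S_i$. Then \dunes{} returns the true graph.
\end{proposition}

\section{A Common Regression Problem}\label{sec:reg}

\subsection{The Regression Score}

Given a response $Y\in\Rbb^n$ and a design $Z\in\Rbb^{n\times k}$ with rows $z_1,\dots,z_n$, define
\begin{equation}\label{eq:score}
G=Z^\top Z,\qquad \widehat\beta=G^{-1}Z^\top Y,\qquad \RSS=\norm{Y-Z\widehat\beta}^2,\qquad
F_j=\frac{\widehat\beta_j^{\,2}}{(G^{-1})_{jj}\,\RSS}.
\end{equation}
We set $F_j=\infty$ if $G$ is singular or $\RSS=0$. Up to normalization, $F_j$ is the classical $F$-statistic for the $j$th coefficient. It does not change when $Y$ or a column of $Z$ is rescaled. As we shall see, \LS{} thresholds $\sqrt{F_j}$ and \AU{} thresholds $F_1$, each in a regression of the following kind.

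\begin{definition}[Regenerating regression]
Let $Y=Z\beta+\varepsilon$ with $\beta$ deterministic. The regression is \emph{$g$-regenerating} if two conditions hold.
\begin{enumerate}
\item[(R1)] Each $\varepsilon_r$ is standard Gaussian and independent of $(z_{1:r},\varepsilon_{1:r-1})$.
\item[(R2)] For each $j\in[k]$ there is a deterministic set of $g$ indices $r$ at which $z_r=a_r+\gamma_re_j$, where $\gamma_r$ is standard Gaussian and independent of $(a_r,z_{1:r-1})$.
\end{enumerate}
\end{definition}

\subsection{Controlling the Noise and the Gram Matrix}

The score is governed by the diagonal of $G^{-1}$ and by the fitted noise $Q:=\varepsilon^\top ZG^{-1}Z^\top\varepsilon$. Our main lemma bounds both.

\begin{lemma}[One Gaussian average]\label{lem:gram}
Consider a $g$-regenerating regression. Fix a deterministic $M\in\Rbb^{n\times k}$ and numbers $B\ge8$ and $L>0$, and put
\[
K:=k\log(3B)+2L.
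\]
If $g\ge12K$, then there is an event of probability at least $1-(k+1)e^{-L}$ on which $\norm{Z-M}_F^2\le B$ implies
\[
G\succ0,\qquad Q\le2K,\qquad \max_j\,(G^{-1})_{jj}\le 6/g.
\]
\end{lemma}

The proofs for this section are in Appendix~\ref{app:reg}. The idea is that, for each fixed $u$, the weight $e^{-u^\top Gu/2}$ offsets both $e^{\varepsilon^\top Zu}$ and $|u_j|^g$ in expectation, by (R1) and (R2) respectively. After integration over a Gaussian $u$, the first function measures the fitted noise and the second measures the $j$th diagonal entry of the inverse Gram matrix. We choose the covariance of $u$ so that the size of $M$ plays no role.

\subsection{Separation of the Score}

Least-squares algebra turns the lemma into a gap between zero and nonzero coefficients.

\begin{proposition}[Separation]\label{prop:sep}
In the setting of Lemma~\ref{lem:gram}, let $\alpha\in(0,1]$, and suppose that $g\ge384K/\alpha^2$ and $\Pbb(\norm{Z-M}_F^2>B)\le e^{-L}$. Put $\theta:=\alpha^2g/(64n)$. With probability at least $1-(k+4)e^{-L}$, every $j\in[k]$ satisfies
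\[
F_j\le\theta\quad\text{if }\beta_j=0,\qquad\qquad F_j>2\theta\quad\text{if }|\beta_j|\ge\alpha.
\]
\end{proposition}

\subsection{Distance from the Noiseless Trajectory}

It remains to supply $M$ and $B$. Since $B$ enters only through its logarithm, a crude bound is enough. We read $M$ off the trajectory that has the same labels and initial state but no noise.

\begin{lemma}[Polynomial fluctuations]\label{lem:path}
Condition on the labels. Let $Z$ have at most $N$ rows, each a fixed subvector of $X^{(t)}$ or of $X^{(t)}-X^{(s)}$ for fixed times $s,t\le N$. Then some deterministic $M$ satisfies
\[
\Pbb\bigl(\norm{Z-M}_F^2>9N^3\bigr)\le e^{-N/12}.
\]
\end{lemma}

In both applications we thus take $B=9N^3$, for which
\begin{equation}\label{eq:K}
K=3k\log(3N)+2L.
\end{equation}

\section{\LS{}}\label{sec:ls}

\subsection{The Test Statistic}

Put $m=\lfloor N/(2p)\rfloor$ and $g_m=\lfloor(m-1)/(2q)\rfloor$. Fix $(i,A)$, and let $t_1<\dots<t_m$ be the first $m$ update times of node $i$. \LS{} regresses $Y_r=X_i^{(t_r)}$ on $z_r=X_A^{(t_r)}$, and runs \dunes{} with
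\[
\Psi_{i,A}(j)=\sqrt{F_j},\qquad \tau=\frac\kappa2\sqrt{\frac{g_m\log3}{16m}}.
\]
The statistic is available when $t_m\le N$. In~\cite{TD} it is written as $|\widehat\beta_j|/(\widehat\sigma\sqrt{(V_m^{-1})_{jj}})$ with $V_m=G/m$ and $\widehat\sigma^2=\RSS/m$, and the same threshold is written as $\frac\kappa2\sqrt{\lambda_m^-}$.

A row carries a fresh innovation in coordinate $j$ whenever the preceding tick of the $\bar A$-clock has label $j$. Counting such rows gives the next lemma.

\begin{lemma}[Regression at the updates of a node]\label{lem:ls}
Fix $(i,A)$, and let $m\ge1$. With probability at least $1-qe^{-m/(8q)}$, the labels are such that $t_m\le N$ and the following holds. If $S_i\subseteq A$, then conditionally on the labels the regression is $g_m$-regenerating, with coefficients $(\beta_{ij})_{j\in A}$.
\end{lemma}

\subsection{Finite-Sample Guarantee for \LS{}}

We apply Proposition~\ref{prop:sep} with $k=2d$ and $\alpha=\kappa$. Then $\tau^2=\theta\log3$ lies in the gap between $\theta$ and $2\theta$. The details are in Appendix~\ref{app:ls}.

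\begin{theorem}[Guarantee for \LS{}]\label{thm:ls}
Let $\Theta\in\mathcal M(p,d,\kappa)$, $x^{(0)}\in\Rbb^p$, and $\delta\in(0,1)$. If
\begin{equation}\label{eq:ls}
N\ge\frac{10^5\,pd}{\kappa^2}\Bigl\{d\log(pN)+\log\frac1\delta\Bigr\},
\end{equation}
then \LS{} returns the true graph with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~1 of~\cite{TD} reaches this conclusion under the hypothesis
\[
N\ge\frac{Cpd}{\kappa^2}\Bigl\{d\log\Bigl(Cpd\,\rho_{2d}(\Theta)\bigl(E_0+N+\log\tfrac2\delta\bigr)\Bigr)+\log\frac1\delta\Bigr\}
\]
for some universal $C$. Here $E_0=\norm{x^{(0)}}_\Theta^2$ and, in our normalization, $\rho_{2d}(\Theta)$ is the largest eigenvalue of any $2d\times2d$ principal submatrix of $\Theta^{-1}$. Since $(\Theta^{-1})_{jj}\ge1/\Theta_{jj}$, we have $\rho_{2d}(\Theta)\ge1$. That hypothesis with $C=10^5$ therefore implies~\eqref{eq:ls}.
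\end{remark}

\begin{corollary}[Uniform sample complexity]\label{cor:ls}
The conclusion of Theorem~\ref{thm:ls} holds whenever $N\ge2\cdot10^6\,pd\,\kappa^{-2}\{d\log(p/\kappa)+\log(1/\delta)\}$.
\end{corollary}

\section{\AU{}}\label{sec:au}

\subsection{The Test Statistic}

Fix $(i,A,j)\in\Tfr$. Cut the $\bar A$-clock into consecutive blocks of four ticks, and keep the first $n$ blocks whose labels are $i,i,j,i$. If the $r$th of these has times $t_1<t_2<t_3<t_4$, put
\[
x_r=X_j^{(t_3)}-X_j^{(t_2)},\qquad y_r=X_i^{(t_4)}-X_i^{(t_1)}.
\]
\AU{} regresses $y$ on the single column $x$. It runs \dunes{} with threshold $\tau=\kappa^2/128$ and statistic
\[
\Psi_{i,A}(j)=\frac{\norm{y}^2-\RSS}{\RSS}=\frac{\widehat\beta^{\,2}\norm{x}^2}{\RSS}=F_1,
\]
which is available once the $n$ blocks are complete.

\begin{lemma}[Regression on the blocks]\label{lem:au}
With probability at least $1-2e^{-n/4}$, the $n$ blocks are complete by time $256pq^3n$. If $S_i\subseteq A$, then conditionally on the labels the regression of $y/\sqrt2$ on $x$ is $n$-regenerating, with coefficient $\beta_{ij}/\sqrt2$.
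\end{lemma}

\subsection{Finite-Sample Guarantee for \AU{}}

We now apply Proposition~\ref{prop:sep} with $k=1$, $g=n$, and $\alpha=\kappa/\sqrt2$, so that $\theta=\tau$. This gives Theorem~2 of~\cite{TD} with the constants stated there. The details are in Appendix~\ref{app:au}.

\begin{theorem}[Guarantee for \AU{}]\label{thm:au}
Let $\Theta\in\mathcal M(p,d,\kappa)$, $x^{(0)}\in\Rbb^p$, and $\delta\in(0,1)$. If
\[
n=\Bigl\lceil\frac{10240}{\kappa^2}\log\frac{61440\,e\,|\Tfr|}{\kappa^2\delta}\Bigr\rceil
\qquad\text{and}\qquad N\ge256\,pq^3n,
\]
then \AU{} with $n$ blocks returns the true graph with probability at least $1-\delta$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The analysis uses three properties of the dynamics: the response noise is fresh, each column of the design is refreshed often, and the chain stays polynomially close to a deterministic path. None of them involves the conditioning of $\Theta$ or the initial state. In~\cite{TD}, removing these parameters meant passing from \LS{} to \AU{}, at the cost of two powers of $d$. Corollary~\ref{cor:ls} shows that \LS{} itself has a uniform guarantee.

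The other questions raised in~\cite{TD} are not settled here. The search still takes $p^{O(d)}$ evaluations, and the horizon still contains a factor $d^2$ and a term $\log(1/\kappa)$ that the lower bound lacks.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

\begin{proof}
Fix $i$. Every $C\supseteq S_i$ is accepted, since then each $D$ consists of non-neighbors. If $C\not\supseteq S_i$, choose $D\supseteq S_i\setminus C$, which is possible because $|S_i|\le d$ and $p\ge2d+1$. Then $S_i\subseteq C\cup D$ and $D$ contains a neighbor, so $C$ is rejected. Thus the second step uses a set $C\supseteq S_i$, and it returns $\widehat S_i=S_i$.
\end{proof}

\section{Proofs for the Common Regression Problem}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Let $\gamma$ denote a standard Gaussian variable. We use two facts about it:
\begin{equation}\label{eq:gauss}
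|b|\,\Ebb\, e^{-(a+b\gamma)^2/2}\le1\quad(a,b\in\Rbb),\qquad\qquad
\Ebb|\gamma|^g\ge(g/e)^{g/2}\quad(g\ge1).
\end{equation}
The first holds because the density of $\gamma$ is at most $(2\pi)^{-1/2}$. For the second, Stirling's inequality $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ gives
\[
\Ebb|\gamma|^g=\frac{2^{g/2}}{\sqrt\pi}\,\Gamma\Bigl(\frac{g+1}2\Bigr)
\ge\sqrt{\frac2e\Bigl(1+\frac1g\Bigr)^{g}}\;\Bigl(\frac ge\Bigr)^{g/2},
\]
and $(1+1/g)^g\ge2$.

\emph{Step 1: a fixed vector.}
Fix $u\in\Rbb^k$, and note that $u^\top Gu=\sum_r(z_r^\top u)^2$. By (R1), the factor $\exp\{\varepsilon_rz_r^\top u-(z_r^\top u)^2/2\}$ has mean one given $(z_{1:r},\varepsilon_{1:r-1})$. Integrating out the rows from last to first gives $\Ebb\, e^{\varepsilon^\top Zu-u^\top Gu/2}=1$.

Next fix $j$ with $u_j\ne0$. Given $z_{1:r-1}$, the factor $e^{-(z_r^\top u)^2/2}$ has mean at most $1/|u_j|$ at the $g$ indices of (R2), by~\eqref{eq:gauss}. At every other index it is at most one. Hence $|u_j|^g\,\Ebb\, e^{-u^\top Gu/2}\le1$, and this is also true when $u_j=0$. Adding these $k+1$ relations, we obtain
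\begin{equation}\label{eq:fixed}
\Ebb\bigl[f(u)\,e^{-u^\top Gu/2}\bigr]\le k+1,
\qquad\text{where}\quad f(u):=e^{\varepsilon^\top Zu}+\sum_{j=1}^k|u_j|^g.
\end{equation}

\emph{Step 2: averaging.}
Put
\[
R:=I_k+M^\top M/B,\qquad H:=G+R,
\]
and let $\varphi_R$ and $\varphi_H$ be the densities of $\mathcal N(0,R^{-1})$ and $\mathcal N(0,H^{-1})$. The matrix $R$ is deterministic, and
\[
e^{-u^\top Gu/2}\varphi_R(u)=(\det R/\det H)^{1/2}\varphi_H(u).
\]
Integrate~\eqref{eq:fixed} against $\varphi_R$, exchange the two integrals, and apply Markov's inequality. With probability at least $1-(k+1)e^{-L}$,
\begin{equation}\label{eq:avg}
\exp\Bigl\{\frac12\varepsilon^\top ZH^{-1}Z^\top\varepsilon\Bigr\}
+\Ebb|\gamma|^g\sum_{j=1}^k\bigl((H^{-1})_{jj}\bigr)^{g/2}
=\int f\varphi_H
\le e^L\Bigl(\frac{\det H}{\det R}\Bigr)^{1/2}.
\end{equation}

\emph{Step 3: from $H$ to $G$.}
Suppose that~\eqref{eq:avg} holds and that $\norm{Z-M}_F^2\le B$. The inequality $\norm{v+w}^2\le2\norm v^2+2\norm w^2$ gives $G\preceq2M^\top M+2BI_k$ and $M^\top M\preceq2G+2BI_k$. In terms of $R$, and using $B\ge8$,
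\begin{equation}\label{eq:compare}
G\preceq2BR,\qquad R\preceq3I_k+G/4.
\end{equation}
The first relation gives $H\preceq3BR$, so the right side of~\eqref{eq:avg} is at most $e^{K/2}$. The same is then true of each term on the left. By~\eqref{eq:gauss} and $g\ge12K$,
\begin{equation}\label{eq:H}
\varepsilon^\top ZH^{-1}Z^\top\varepsilon\le K,\qquad (H^{-1})_{jj}\le e^{1+K/g}/g\le3/g.
\end{equation}
Since $g\ge12K\ge36k$, we get $\operatorname{tr}H^{-1}\le1/12$, and so $3I_k\preceq H/4$. The second relation in~\eqref{eq:compare} now gives $R\preceq H/2$, that is, $G\succeq H/2$. Therefore $G\succ0$ and $G^{-1}\preceq2H^{-1}$, and the lemma follows from~\eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
By (R1), $\norm\varepsilon^2\sim\chi_n^2$. Also $n\ge g\ge384K\ge12L$. By~\eqref{eq:tails} and a union bound, with probability at least $1-(k+4)e^{-L}$ we have $n/2\le\norm\varepsilon^2\le2n$ together with the three conclusions of Lemma~\ref{lem:gram}. We work on this event.

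Since $\widehat\beta-\beta=G^{-1}Z^\top\varepsilon$, the Cauchy--Schwarz inequality and the Pythagorean theorem give
\[
\frac{(\widehat\beta_j-\beta_j)^2}{(G^{-1})_{jj}}\le Q\le\frac{\alpha^2g}{192},
\qquad \RSS=\norm\varepsilon^2-Q\in[n/3,\,2n].
\]
If $\beta_j=0$, then $F_j\le(\alpha^2g/192)/(n/3)=\theta$. If $|\beta_j|\ge\alpha$, then
\[
\frac{|\widehat\beta_j|}{\sqrt{(G^{-1})_{jj}}}\ge\alpha\sqrt{\frac g6}-\alpha\sqrt{\frac g{192}}>\frac{\alpha\sqrt g}4,
\]
and so $F_j>(\alpha^2g/16)/(2n)=2\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $W^{(t)}$ be the trajectory with the same labels and innovations, started at $0$. By linearity, $X^{(t)}-W^{(t)}$ is the noiseless trajectory from $x^{(0)}$, which is deterministic. Form $M$ from this noiseless trajectory in the way that $Z$ is formed from $X$.

With $i=I^{(t)}$ and $h_t=(\Theta W^{(t-1)})_i$, the update~\eqref{eq:update} reads $W^{(t)}=W^{(t-1)}+(\zeta_t-h_t)e_i$. Hence
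\[
\norm{W^{(t)}}_\Theta^2-\norm{W^{(t-1)}}_\Theta^2=2h_t(\zeta_t-h_t)+(\zeta_t-h_t)^2=\zeta_t^2-h_t^2.
\]
Summing over $t\le N$, and using $W^{(0)}=0$ and $\Theta\succ0$, we find $\norm{h_{1:N}}\le\norm{\zeta_{1:N}}$. By~\eqref{eq:tails}, $\norm{\zeta_{1:N}}^2\le2N$ with probability at least $1-e^{-N/12}$. In that case the path of $W$ has total length
\[
\sum_{t\le N}|\zeta_t-h_t|\le2\sqrt N\,\norm{\zeta_{1:N}}\le3N.
\]
Each row of $Z-M$ is a subvector of some $W^{(t)}-W^{(s)}$ with $0\le s,t\le N$, so its norm is at most $3N$. There are at most $N$ rows.
\end{proof}

\section{Proofs for \LS{}}\label{app:ls}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
The number of updates of $i$ by time $N$ is binomial with mean $N/p\ge2m$. So $\Pbb(t_m>N)\le e^{-m/4}$ by~\eqref{eq:tails}.

Call row $r$ \emph{$j$-regenerated} if the $\bar A$-clock has a tick before $t_r$ and the last such tick has label $j$. Cut the label sequence of the $\bar A$-clock after each occurrence of $i$. The pieces are independent and identically distributed. A piece has length at least two with probability $1-1/q$, and in that case its penultimate label is uniform on the $q-1$ elements of $A$. The number of $j$-regenerated rows is therefore $\operatorname{Bin}(m,1/q)$, and it is below $g_m\le m/(2q)$ with probability at most $e^{-m/(8q)}$. By a union bound, with probability at least $1-qe^{-m/(8q)}$ we have $t_m\le N$ and at least $g_m$ such rows for every $j\in A$.

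Condition on such labels, and let $S_i\subseteq A$. By~\eqref{eq:update}, $Y_r=z_r^\top(\beta_{ij})_{j\in A}+\zeta_{t_r}$. The row $z_r=X_A^{(t_r-1)}$ and all earlier rows and noises are functions of $\zeta_{1:t_r-1}$, which proves (R1). Now let row $r$ be $j$-regenerated, and let $s$ be the preceding tick. Then $z_r=X_A^{(s)}=a_r+\zeta_se_j$, where $a_r$ is a function of $\zeta_{1:s-1}$. So are the earlier rows, because they are read before time $s$. This proves (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\Lambda=d\log(pN)+\log(1/\delta)\ge1$. Take $k=2d$, $n=m$, $g=g_m$, $\alpha=\kappa$, $B=9N^3$, and $L=\log(5|\Tfr|/\delta)$. By~\eqref{eq:triples} and $p\ge3$, we have $5|\Tfr|\le p^{5d}$, so $L\le5\Lambda$. Then~\eqref{eq:K} gives $K\le16\Lambda$. By~\eqref{eq:ls} and $q\le3d$,
\[
g\ge\frac N{12pd}-2\ge\frac{8000\Lambda}{\kappa^2}\ge\frac{384K}{\kappa^2}.
\]
In particular, $m/(8q)\ge g/4\ge L$ and $N/12\ge L$.

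Fix $(i,A)$. The labels are as in Lemma~\ref{lem:ls} except with probability $(k+1)e^{-L}$. Condition on such labels. The statistic is then available. If $S_i\subseteq A$, Lemmas~\ref{lem:path} and~\ref{lem:ls} supply the remaining hypotheses of Proposition~\ref{prop:sep}. Since $\tau^2=\theta\log3\in(\theta,2\theta)$, we conclude that, except with probability $(k+4)e^{-L}$, the indices $j\in A$ with $\sqrt{F_j}>\tau$ are exactly the neighbors of $i$.

There are $|\Tfr|/k$ pairs $(i,A)$, and $2k+5\le5k$. The total failure probability is thus at most $5|\Tfr|e^{-L}=\delta$. Proposition~\ref{prop:search} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $\Lambda_0=d\log(p/\kappa)+\log(1/\delta)\ge d$, and write $N=c\,pd\kappa^{-2}\Lambda_0$. Then $pN=c\,(pd/\kappa)^2(\Lambda_0/d)\le c\,(p/\kappa)^4e^{\Lambda_0/d}$, and so
\[
d\log(pN)+\log(1/\delta)\le(5+\log c)\Lambda_0.
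\]
For $c\ge2\cdot10^6$ we have $c\ge10^5(5+\log c)$, which gives~\eqref{eq:ls}.
\end{proof}

\section{Proofs for \AU{}}\label{app:au}

\begin{proof}[Proof of Lemma~\ref{lem:au}]
The number of $\bar A$-ticks by time $256pq^3n$ is binomial with mean $256q^4n$. Among the first $2q^4n$ blocks, the number with labels $i,i,j,i$ is binomial with mean $2n$. By~\eqref{eq:tails}, except with probability $2e^{-n/4}$, the first count is at least $8q^4n$ and the second is at least $n$. This proves the first claim.

Condition on the labels, let $S_i\subseteq A$, and consider the $r$th retained block $t_1<t_2<t_3<t_4$. The only update in $A$ between $t_1$ and $t_4$ is that of $j$ at $t_3$. Subtracting~\eqref{eq:update} at time $t_1$ from~\eqref{eq:update} at time $t_4$ therefore gives
\[
\frac{y_r}{\sqrt2}=\frac{\beta_{ij}}{\sqrt2}\,x_r+\varepsilon_r,\qquad
\varepsilon_r:=\frac{\zeta_{t_4}-\zeta_{t_1}}{\sqrt2}\sim\mathcal N(0,1).
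\]
No neighbor of $i$ is updated between $t_1$ and $t_2$, and an update of $i$ ignores the old value of $X_i$. The value written at $t_1$ is thus overwritten before any update uses it. It follows that $x_r$ is a function of the $\zeta_s$ with $s\le t_3$ and $s\ne t_1$. Earlier blocks depend only on $\zeta_{1:t_1-1}$, so (R1) holds. Finally, $x_r=a_r+\zeta_{t_3}$, where $a_r$ and $x_{1:r-1}$ are functions of $\zeta_{1:t_3-1}$. So (R2) holds at every row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:au}]
Once the statistic is available on $\Tfr$, further data do not change the output. We may therefore assume that $N=256pq^3n$. Take $k=1$, $g=n$, $\alpha=\kappa/\sqrt2$, $B=9N^3$, and $L=\log\bigl(61440e|\Tfr|/(\kappa^2\delta)\bigr)$. Then $10240L\le\kappa^2n\le10241L$. By~\eqref{eq:triples}, $pq^3\le(pq)^2\le4|\Tfr|^2$, and so
\[
3N\le3072\cdot10241\,|\Tfr|^2L/\kappa^2\le Le^{2L}\le e^{3L}.
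\]
Now~\eqref{eq:K} gives $K\le11L$, whence $384K/\alpha^2\le8448L/\kappa^2\le g$. Also $n/4\ge L$ and $N/12\ge L$.

Fix $(i,A,j)\in\Tfr$. By Lemma~\ref{lem:au}, the statistic is available except with probability $2e^{-L}$. Condition on labels for which it is. If $S_i\subseteq A$, Lemmas~\ref{lem:path} and~\ref{lem:au} supply the remaining hypotheses of Proposition~\ref{prop:sep}. Dividing $y$ by $\sqrt2$ does not change $F_1$, and $\theta=\kappa^2/128=\tau$. So, except with probability $5e^{-L}$, we have $F_1>\tau$ exactly when $j\in S_i$.

The total failure probability is at most $7|\Tfr|e^{-L}\le\delta$. Proposition~\ref{prop:search} completes the proof.
\end{proof}

\end{document}
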